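# Multi-Armed Sampling and the Price of Covering Every Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-armed sampling, a learner pulls noisy arms and tries to match the softmax of their unknown means. Existing guarantees give one algorithm the same rate for forward-KL and reverse-KL regret. We prove that the two regrets cannot be minimized together, and we find the trade-off with its exact constants. Consider $k$ arms, horizon $T$ and inverse temperature $\beta$, and let $s=\beta\sqrt{k/T}$. In a many-armed, low-temperature regime, a policy whose worst-case reverse-KL action-level regret is at most $\rho$ has worst-case forward-KL regret at least
$$(1+o(1))\max\Big\{\frac{s^2}{2e\rho},\ \frac{s}{\sqrt e}\Big\},$$
and this bound is attained. The first branch is also exact for policy-level regret when $\rho$ is sufficiently small relative to $s$. It is achieved by giving each arm a single fictitious reward. Thus low entropy-regularized regret can force a learner to drop modes, even when its policy class is unrestricted.

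## 1 INTRODUCTION

Reward-guided fine-tuning and the training of neural samplers both aim at a distribution proportional to $\exp(\beta r)$, where the reward $r$ is observed with noise. The usual objective is entropy-regularized reward, which amounts to the reverse KL divergence from this target. One also wants the sampler to cover all modes of the target, and coverage is measured by the forward KL divergence.

The two divergences are known to favor different approximations when the model family is too small to contain the target (Minka, 2005). We ask whether they also conflict when every distribution is available and only the data are limited.

Pedramfar and Ravanbakhsh (2025) introduced multi-armed sampling and defined regrets for both divergences. Each regret can be applied to the empirical distribution of the actions (action level) or to the sampling policy (policy level). They showed that a nearly greedy algorithm has a near-optimal dependence on $T$ for all of them. Their constants grow exponentially with $\beta$. Later work obtained polynomial dependence, for reverse KL (Zhao et al., 2025; Ji et al., 2026) and for both directions with identical bounds (Pedramfar and Ravanbakhsh, 2026).

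These results suggest that the direction of the divergence has little effect on algorithm design. We show that it has a large effect when there are many arms and $k\ll T\ll\beta^2k$. To keep the reverse regret small, it is enough to find some of the good arms. To keep the forward regret small, the learner must search among all the bad arms, and the reverse regret charges for that search. Appendix A discusses related work and the origins of our techniques.

### 1.1 Outline and Contributions

1. We prove a finite-time lower bound that ties the forward regret of any policy to its reverse regret (Theorem 1).
2. We give an index algorithm for which the product of the two regrets is $(1+o(1))\beta^2k/(2eT)$, matching the lower bound at both levels (Theorem 2).
3. By adjusting the fictitious reward online, we attain the rest of the action-level frontier (Theorems 3 and 4). This also gives the minimax forward-KL action-level regret, $(1+o(1))\beta\sqrt{k/(eT)}$.

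**Table 1.** Worst-case regrets in the units of Section 3, under condition (C) of Section 5. The last two rows are optimal up to a factor $1+o(1)$.

| Reference | Level | Reverse KL | Forward KL |
|---|---|---|---|
| Ji et al. (2026) | policy | $\tilde O(s)$ and $\Omega(s/\log k)$ | – |
| Pedramfar and Ravanbakhsh (2026) | policy | $\tilde O(s)$ | $\tilde O(s)$ |
| Theorem 4 | action | $\rho$ | $\max\{s^2/(2e\rho),\,s/\sqrt e\}$ |
| Theorem 4 | policy | $\rho=o(s/\sqrt{\log\beta})$ | $s^2/(2e\rho)$ |

## 2 PROBLEM SETUP

An environment $\nu$ has $k$ independent arms with means in $[0,1]$ and i.i.d. $1$-subgaussian noise. The learner knows $k$, the horizon $T>k$ and the inverse temperature $\beta$.

We multiply all observations by $\beta$. From now on, arm $i$ has mean $r_i\in[0,\beta]$, the noise is $\beta$-subgaussian, and the target is $p=\operatorname{softmax}(r)$. Define
$$\Phi=\log\Big(\frac1k\sum_ie^{r_i}\Big),\qquad y_i=r_i-\Phi=\log(kp_i),\qquad s=\beta\sqrt{k/T},\qquad h=\min\{\beta,\log k\}.$$
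Then $-\beta\le y_i\le h$.

We write $q_T$ for the empirical distribution of the $T$ actions. We write $\hat\pi_t$ for the conditional law of the action at time $t$ given the earlier actions and observations.

## 3 NOTIONS OF REGRET

We use the regrets of Pedramfar and Ravanbakhsh (2025), taken in the worst case. The reverse and forward action-level regrets are
$$R^{\mathcal A}=\sup_\nu\mathbb E\,\mathrm{KL}(q_T\|p),\qquad F^{\mathcal A}=\sup_\nu\mathbb E\,\mathrm{KL}(p\|q_T).$$
At the policy level, we divide the cumulative regrets by the number of rounds:
$$R^{\mathcal P}=\sup_\nu\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(\hat\pi_t\|p),\qquad F^{\mathcal P}=\sup_\nu\frac1{T-k}\sum_{t=k+1}^T\mathbb E\,\mathrm{KL}(p\|\hat\pi_t).$$
As in their Remark 1, the forward policy-level regret omits the first $k$ rounds. The quantity $(T/\beta)R^{\mathcal P}$ is the usual entropy-regularized regret.

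For $X\in\{\mathcal A,\mathcal P\}$, the *frontier* is
$$F_*^X(\rho)=\inf\{F^X(\pi):R^X(\pi)\le\rho\},$$
where the infimum is over all policies $\pi$. The uniform distribution has forward divergence at most $h$, so forward regret of order $h$ requires no learning.

## 4 LOWER BOUNDS

The hard environments place almost all target mass on a small random set of arms. Let
$$2\le y\le h/3,\qquad \log y\le z\le y.$$
Put each arm in a set $G$ independently with probability $e^{-y}$. Arms in $G$ have mean $y+z$, the others have mean $0$, and the noise is $N(0,\beta^2)$.

Missing a good arm costs about $y$ in forward KL, per unit of target mass. Pulling a bad arm costs about $z$ in reverse KL. The next lemma expresses both regrets through the fraction of pulls spent on bad arms. Its proof is in Appendix C.

**Lemma 1.** *Fix a policy, let expectations include the draw of $G$, and put $\omega=\mathbb E\,q_T(G^c)$.*

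*(a) Both $\mathbb E\,\mathrm{KL}(q_T\|p)$ and $\frac1T\sum_t\mathbb E\,\mathrm{KL}(\hat\pi_t\|p)$ are at least $z\omega-2$.*

*(b) Every distribution $u$ computed from the history satisfies*
$$\mathbb E\,\mathrm{KL}(p\|u)\ge y\exp\Big(-\frac{(y+z)^2\omega}{2s^2}\Big)-2\log y-7.$$

Two choices of $(y,z)$ give the two branches of the frontier.

**Theorem 1.** *Fix a policy and $X\in\{\mathcal A,\mathcal P\}$.*

*(i) If $R^X\le\rho$ and $2\le y\le\min\{s^2/(2\rho+4),\,h/3\}$, then*
$$F^X\ge y/e-2\log y-7.$$

*(ii) If $2\le s\le h/3$, then*
$$F^X\ge s/\sqrt e-3\log s-7.$$

*Proof.* We apply Lemma 1(b) to $u=q_T$ or to each $u=\hat\pi_t$. For (i), take $z=y$. Lemma 1(a) gives $\omega\le(\rho+2)/y$, so $(y+z)^2\omega/(2s^2)\le1$. For (ii), take $y=s$ and $z=\log s$. Then use $\omega\le1$ and the fact that $x\mapsto e^{-x^2/2}$ is $1$-Lipschitz. ∎

**Remark 1.** Lemma 1 also shows that exploration is necessary. Suppose $F^X\le y/e-2\log y-7$, and take $z=y$. Then $\omega\ge s^2/(2y^2)$. This fraction of the pulls goes to arms whose total target mass is, with high probability, at most $2e^{-y}$.

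## 5 AN OPTIMAL ALGORITHM

Our upper bounds concern sequences of parameters $(k,T,\beta,\rho)$. With $\Lambda=\log(\beta\log T)$, we assume
$$\beta\to\infty,\qquad \Lambda=o(\rho),\qquad \rho\le s/2,\qquad s^2/\rho=o(h/\Lambda).\tag{C}$$
The reverse budget is thus more than logarithmic, and the forward regret we aim for is below the trivial value $h$ by a logarithmic factor. Section 6 gives an example. All asymptotic terms are uniform over environments.

Let
$$\tau=T/k,\qquad w=1/(\beta+\log k).$$
We write $n_i$ for the number of pulls of arm $i$ and $S_i$ for the sum of its observations. Algorithm 1 adds a fictitious reward $c$ to each sum. It then repeatedly pulls the arms whose index exceeds a decreasing level.

> **Algorithm 1: Sweep($c$)**
>
> 1. Pull every arm once, in uniformly random order. Set $L\leftarrow\infty$.
> 2. Compute $I_i=(S_i+c)/n_i-\log n_i$ for every arm.
> 3. Set $L\leftarrow\min\{L,\lceil\max_iI_i\rceil-1\}$.
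> 4. Pull each arm with $I_i>L$ once, in uniformly random order. Return to step 2.

We call one execution of step 4 a *sweep*. Every sweep contains at least one arm.

Given a set of observations, let $B=\{i:n_i\ge\beta^2\}$. The *cover distribution* $\hat p$ is the equal mixture of the uniform distribution on all arms and the softmax of the empirical means on $B$. If $B$ is empty, $\hat p$ is uniform.

We use Sweep($\rho\tau$) in two ways.

- **Action level.** Run it for $T-\lceil wT\rceil$ rounds. Then pull each arm $i$ another $\lfloor wT\hat p_i\rfloor$ times, and fill any remaining rounds arbitrarily.
- **Policy level.** In each round after the first $k$, with probability $w$, draw an arm from the current $\hat p$ and discard the observation. Otherwise make the next pull of Sweep.

**Theorem 2.** *Under (C), these policies have $R^{\mathcal A}\le(1+o(1))\rho$ and $R^{\mathcal P}\le(1+o(1))\rho$, respectively, and*
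$$F^{\mathcal A}\le(1+o(1))\frac{s^2}{2e\rho}+O(\rho),\qquad F^{\mathcal P}\le(1+o(1))\frac{s^2}{2e\rho}+O(\rho\log\beta).$$

The proof is in Appendix D.

When $\rho$ is comparable to $s$, the search takes a constant fraction of the horizon, and time becomes a second constraint. Algorithm 2 tracks the excess time in a queue. When the queue grows, it raises both the level and the fictitious reward. Each stage uses fresh observations.

> **Algorithm 2: Sweep with an adaptive bonus**
>
> **Input:** $\rho$ and $\delta\in(0,1/10)$. Set $c_0=\delta^2s\tau/2$, $\tau'=(1-4\delta)\tau$, $\gamma=s/(\delta T)$ and $Q_1=0$.
>
> 1. Run Sweep($c_0$) for $N_1=\lceil\delta T\rceil$ rounds. Let $\hat p^{(1)}$ be its cover distribution and $L$ the level at its last pull. Set $\hat\Phi=L+\log(N_1/k)$.
> 2. For $i=1,\dots,k$:
>    - Set $\ell_i=\gamma Q_i$ and $c_i=\tau'\min\{\rho+\ell_i,\,s/2\}$.
>    - Pull arm $i$, at least once, until $n_i\ge\beta^2$ or $(S_i+c_i)/n_i\le\hat\Phi+\ell_i$.
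>    - Set $Q_{i+1}=(Q_i+n_i-1-\tau')_+$.
>
>    Interrupt this stage if it reaches $\lfloor(1-2\delta)T\rfloor$ pulls. Let $\hat p^{(2)}$ be its cover distribution.
> 3. Pull each arm $i$ another $\lfloor wT(\hat p^{(1)}_i+\hat p^{(2)}_i)/2\rfloor$ times.
> 4. Run a new copy of Sweep($c_0$) for the remaining rounds.

**Theorem 3.** *Assume (C), let $\rho/s$ be bounded away from zero, and fix $\delta$. Algorithm 2 satisfies*
$$R^{\mathcal A}\le\rho+\delta^2s+o(s),\qquad F^{\mathcal A}\le\frac{e^{4\delta}}{1-4\delta}\max\Big\{\frac{s^2}{2e\rho},\frac s{\sqrt e}\Big\}+o(s).$$

The proof is in Appendix E.

## 6 FROM MODE SEEKING TO MODE COVERING

The upper and lower bounds now meet.

**Theorem 4.** *Under (C),*
$$F^{\mathcal A}_*(\rho)=(1+o(1))\max\Big\{\frac{s^2}{2e\rho},\frac s{\sqrt e}\Big\},\qquad F_*^{\mathcal A}(\infty)=(1+o(1))\frac s{\sqrt e}.$$
*If also $\rho=o(s/\sqrt{\log\beta})$, then*
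$$F_*^{\mathcal P}(\rho)=(1+o(1))\frac{s^2}{2e\rho}.$$

*Proof.* Under (C), both $s$ and $s^2/(2\rho+4)$ tend to infinity and are $o(h)$. Theorem 1 therefore gives all the lower bounds.

For the upper bounds, pass to a subsequence on which $\rho/s$ converges. Fix $\varepsilon\in(0,1)$ and run the algorithms with budget $(1-\varepsilon)\rho$. If $\rho/s\to0$, use Theorem 2. Otherwise use Theorem 3 with a sufficiently small $\delta$. In both cases the reverse regret is eventually at most $\rho$. Now let $\delta$ and $\varepsilon$ tend to zero.

Finally, (C) remains true when $\rho$ is replaced by $s/2$, and $F_*^{\mathcal A}(\infty)\le F_*^{\mathcal A}(s/2)$. ∎

The action-level frontier is a hyperbola up to $\rho=s/(2\sqrt e)$ and is flat afterwards. In particular, an asymptotically forward-optimal policy has reverse regret at least half its forward regret, up to a factor $1+o(1)$, and this ratio is attained.

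For an example, let $\beta\to\infty$ through the integers, and take $k=\lceil e^\beta\rceil$ and $T=\beta k$. Then $s=\sqrt\beta$, and (C) holds whenever $\log\beta\ll\rho\le\sqrt\beta/2$. At the action level:

- Reverse regret $\log^2\beta$ is achievable.
- Forward regret $(1+o(1))\sqrt{\beta/e}$ is achievable.
- Every policy that achieves the first has forward regret at least $(1-o(1))\beta/(2e\log^2\beta)$. Up to logarithms, its worst-case coverage is that of the uniform distribution.
- Every policy exceeds one of the two minimax values by a factor of at least $\beta^{1/4-o(1)}$.

**Remark 2.** All regrets on this frontier are below $\log k$, so the separation is hidden by bounds that suppress logarithms of $k$ and $T$. It still matters, because importance sampling from $q$ needs roughly $\exp(\mathrm{KL}(p\|q))$ draws when the log-density ratio is concentrated (Chatterjee and Diaconis, 2018). Our results are consistent with the rates of Pedramfar and Ravanbakhsh (2025), where the environment is fixed and $s\to0$.

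**Remark 3.** We do not determine the frontier for $\rho=O(\Lambda)$. We also leave open the policy-level frontier for $\rho$ of order $s/\sqrt{\log\beta}$ or larger.

## A RELATED WORKS

### A.1 Sampling and KL-regularized bandits

Lu et al. (2018) studied forward-KL regret for adaptive importance sampling. For reverse policy-level regret, Ji et al. (2026) proved $\tilde O(\min\{s,s^2\})$ in our units, with lower bounds that match up to logarithms. Their lower bound is $\Omega(s)$ for $s\ge\log k$ and $\Omega(s/\log k)$ for $1\le s\le\log k$. Our regime lies in the latter interval.

Pedramfar and Ravanbakhsh (2026) obtained a common upper bound of the same order for both directions. These works give no lower bound that couples the two regrets. Action-level regret is also an instance of optimizing a convex function of the pull proportions (Berthet and Perchet, 2017).

### A.2 Trade-offs in bandits

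Bubeck et al. (2009) relate cumulative regret to simple regret, and Simchi-Levi and Wang (2023) relate it to estimation error. The closest trade-off to ours is that of Wang and Zhang (2026). They compare KL-regularized regret with the uniform error in estimating reward contrasts, up to logarithmic factors. Here both criteria compare the same sampler with the same target, and the constants are exact.

### A.3 Techniques

The averaged change of measure in Lemma 1 is in the style of lower bounds for sparse recovery (Castro, 2014; Malloy and Nowak, 2014). The fictitious reward is a form of optimistic initialization (Sutton and Barto, 2018). At a fixed level, it acts like a one-sided sequential test (Wald, 1945).

The benefit of abandoning most arms is familiar from many-armed bandits (Bayati et al., 2020). The queue in Algorithm 2 is the standard dual-variable treatment of a resource constraint (Neely, 2010; Badanidiyuru et al., 2013).

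## B USEFUL LEMMAS

Let $c=\rho\tau$ and $\kappa=2c/\beta^2=2\rho/s^2$. Since $\tau=\beta^2/s^2$, condition (C) implies that eventually
$$\Lambda\ll s\le\frac1\kappa\ll\frac h\Lambda,\qquad 1\ll\tau\le\beta^2,\qquad \beta\Lambda\ll c\le\beta^2,\qquad\beta=k^{o(1)}.\tag{1}$$
Here $x\ll x'$ means $x=o(x')$.

Give each arm an infinite sequence of observations, and let $W_{i,n}$ be the sum of its first $n$ noise values. Define
$$b_i(n)=\frac{W_{i,n}+c}{n},\qquad U_i=\sup_{n\ge1}(-b_i(n))_+,\qquad V_i=\sup_{n\ge\beta^2}\frac{|W_{i,n}|}n.$$

**Lemma 2.** *For any $c>0$, with $\kappa=2c/\beta^2$, and any $x\ge0$,*
$$\mathbb P(U_i\ge x)\le e^{-\kappa x},\qquad\mathbb P(V_i\ge x)\le2e^{-x^2/2}.$$
*In particular, $\mathbb EU_i^2\le2/\kappa^2$.*

*Proof.* For either sign and $v>0$, the process $\exp(2v(\pm W_{i,n}-vn)/\beta^2)$ is a nonnegative supermartingale. Ville's inequality gives
$$\mathbb P(\exists n:\pm W_{i,n}\ge u+vn)\le e^{-2uv/\beta^2}.$$
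Take $(u,v)=(c,x)$ for $U_i$ and $(u,v)=(x\beta^2/2,x/2)$ for $V_i$. Continuity of the bounds in $x$ handles suprema that are not attained. ∎

**Lemma 3.** *A cover distribution satisfies $\mathrm{KL}(p\|\hat p)\le h+\log2$ and*
$$\mathrm{KL}(p\|\hat p)\le\Gamma+\sum_{i\notin B}p_i(y_i)_+,$$
*where $\Gamma\ge0$ and $\mathbb E\Gamma=O(1)$.*

*Proof.* The uniform component gives $\log(p_i/\hat p_i)\le y_i+\log2$ for every arm. For $i\in B$, the other component gives $2\hat p_i\ge p_ie^{-V_i}/\sum_jp_je^{V_j}$. Take
$$\Gamma=\log2+\sum_ip_iV_i+\log\sum_jp_je^{V_j},$$
and apply Lemma 2 and Jensen's inequality. ∎

**Lemma 4.** *Consider an adaptive experiment with at most $T$ pulls, and a fixed set $H$ of arms. Let $M(H)$ be the sum of the following two quantities:*

- *twice the largest absolute partial sum, in time order, of the noise observed on $H$;*
- *the total absolute value of the last noise value of each pulled arm.*

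*Under (C), $\mathbb EM(H)=o(\rho T)$.*

*Proof.* By Doob's inequality, the first quantity has mean at most $4\beta\sqrt T=4sT/\sqrt k$.

Let $x=\beta\sqrt{2\log\tau}$. Each noise value $\xi$ satisfies $\mathbb E(|\xi|-x)_+=O(\beta/\tau)$. The second quantity has at most $k$ terms, so its mean is at most $kx+O(T\beta/\tau)$. By (1), both bounds are $o(kc)=o(\rho T)$. ∎

We also use two elementary facts. Every distribution $u$ satisfies $\mathrm{KL}(u\|p)\le\beta+\log k=1/w$. If the rounds are split into groups of sizes $N_j$ with empirical distributions $q^{(j)}$, then convexity gives
$$T\,\mathrm{KL}(q_T\|p)\le\sum_jN_j\,\mathrm{KL}(q^{(j)}\|p).\tag{2}$$

## C PROOF OF LEMMA 1

Let $\epsilon=e^{-y}$ and $g=k\epsilon\ge e^{2y}$. Since $\operatorname{Var}|G|\le g$, the event $\mathcal T=\{g/2\le|G|\le3g/2\}$ fails with probability at most $4/g$. On $\mathcal T$,
$$p(G^c)\le\frac{k}{|G|e^{y+z}}\le2e^{-z}.$$
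Because $y\ge2$, we also have $4y/g<0.15$ and $y/\sqrt g<0.28$.

For distributions $u,v$ and any set $H$, data processing gives
$$\mathrm{KL}(u\|v)\ge u(H)\log\frac1{v(H)}-\log2.\tag{3}$$

**Part (a).** On $\mathcal T$, inequality (3) gives $\mathrm{KL}(u\|p)\ge z\,u(G^c)-2\log2$. Since KL is nonnegative,
$$\mathbb E\,\mathrm{KL}(u\|p)\ge z\,\mathbb Eu(G^c)-4z/g-2\log2\ge z\,\mathbb Eu(G^c)-2.$$
Apply this to $q_T$ and to each $\hat\pi_t$, noting that $\frac1T\sum_t\mathbb E\hat\pi_t(G^c)=\omega$.

**Part (b).** Let $A=\{i:u_i\ge y^2/k\}$, so that $|A|\le k/y^2$. We first show that $A$ misses many good arms.

Let $J$ be an independent uniform arm. Let $P_0$ and $P_1$ be the joint laws of $J$ and the history, conditional on $J\notin G$ and on $J\in G$, respectively. Put
$$D=\frac{(y+z)^2\omega}{2s^2},\qquad\mu=P_1(J\notin A)=\frac{\mathbb E|G\setminus A|}g.$$

The divergence between the laws of the history in two environments is the sum of the armwise divergences, weighted by the expected pull counts in the first environment (Lattimore and Szepesvári, 2020, Lemma 15.1). Apply this conditionally on $J$ and on the means of the other arms. We obtain
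$$\mathrm{KL}(P_0\|P_1)\le\frac{(y+z)^2}{2\beta^2}\,\mathbb E_0n_J=\frac{(y+z)^2}{2\beta^2}\cdot\frac{T\omega}{k(1-\epsilon)}=\frac D{1-\epsilon}.$$
Also, $P_0(J\in A)\le y^{-2}/(1-\epsilon)\le2/y^2$.

Now use the variational inequality $\log\mathbb E_1e^f\ge\mathbb E_0f-\mathrm{KL}(P_0\|P_1)$ with $f=-(\log y)\mathbf 1\{J\in A\}$. It gives
$$\mu+\frac1y\ge\exp\Big(-\frac D{1-\epsilon}-\frac{2\log y}{y^2}\Big)\ge e^{-D}-\frac{\epsilon De^{-D}}{1-\epsilon}-\frac{2\log y}{y^2}\ge e^{-D}-\frac2y.\tag{4}$$

It remains to convert missed arms into forward regret. On $\mathcal T$, we have $u(G\setminus A)\le\frac32y^2e^{-y}$, so (3) yields
$$\mathrm{KL}(p\|u)\ge y\,p(G\setminus A)-2\log y-\log3.$$
Let $Y=\big(|G\setminus A|-\big||G|-g\big|\big)/g$. Then $Y\le1$ and $\mathbb EY\ge\mu-g^{-1/2}$. All good arms have equal mass and $z\ge\log y$, so on $\mathcal T$,
$$p(G\setminus A)\ge\frac{|G\setminus A|}{|G|}-2e^{-z}\ge Y-\frac2y.$$
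Taking expectations and using (4),
$$\mathbb E\,\mathrm{KL}(p\|u)\ge y\Big(\mu-\frac1{\sqrt g}-\frac4g\Big)-2-2\log y-\log3\ge ye^{-D}-2\log y-7.\qquad∎$$

## D PROOF OF THEOREM 2

We first analyze Sweep($c$) on its own, stopped after $N$ pulls, where $k<N\le T$. Let $n_i$ be its pull counts, $\hat p_N$ its cover distribution, and $L$ the level at its last pull. Define
$$\lambda=L+\log(N/k)-\Phi,\qquad\rho_N=\frac{kc}{N-k}\ge\rho.$$
Under the same shift, the index of arm $i$ after $n$ pulls becomes $b_i(n)-\log(n/(Np_i))$.

The analysis rests on two inequalities. Put $m_i=n_i-1$. If $m_i\ge1$, the index of arm $i$ exceeded the level just before its last pull. Levels never increase, so
$$m_i\lambda+m_i\log\frac{m_i}{Np_i}\le W_{i,m_i}+c.$$
This also holds for $m_i=0$, with $0\log0=0$. Summing, and writing $M=M([k])$ as in Lemma 4, gives
$$(N-k)\lambda+\sum_im_i\log\frac{m_i}{Np_i}\le kc+M.\tag{5}$$

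When the level last decreased, all indices were at most $L+1$. Hence each arm has some $1\le n_i'\le n_i$ with
$$-\lambda-1\le\log\frac{n'_i}{Np_i}-b_i(n'_i).\tag{6}$$

All estimates in the following lemmas are uniform in $N$.

**Lemma 5 (The level).** *We have $\mathbb E(\lambda-\rho_N)_+=o(\rho_N)$ and $\mathbb E(-\lambda)_+=O(\Lambda)$.*

*Proof.* By the log-sum inequality, the sum in (5) is at least $(N-k)\log(1-k/N)\ge-k$. Thus
$$\lambda\le\rho_N\Big(1+\frac{k+M}{kc}\Big),$$
and Lemma 4 gives the first claim. For the second we consider two cases.

*Case 1: some arm has $p_i\ge\kappa^3$.* Let $x=\log(k\kappa^3/\beta^2)$. By (1), eventually $x\ge\frac12\log k$. If $n_i'\ge\beta^2$, the right side of (6) is at most $3\log(1/\kappa)+V_i$. Otherwise it is at most $U_i-x$. Therefore
$$\mathbb E(-\lambda-1)_+\le3\log(1/\kappa)+\mathbb EV_i+e^{-\kappa x}/\kappa=O(\Lambda),$$
because $1/\kappa\le\beta$ and $\kappa\log k\gg\Lambda$.

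*Case 2: every arm has $p_i<\kappa^3$.* By (6), $n_i/N\ge p_ie^{-\lambda-1-U_i}$. Summing and applying Jensen's inequality,
$$-\lambda-1\le-\log\sum_ip_ie^{-U_i}\le\sum_ip_iU_i.\tag{7}$$
Let $Y=\sum_ip_i\mathbf 1\{U_i\le1\}$. Lemma 2 gives $\mathbb EY\ge1-e^{-\kappa}\ge\kappa/2$, and independence gives $\operatorname{Var}Y\le\kappa^3\,\mathbb EY$. Hence $\mathbb P(Y<\kappa/4)\le8\kappa^2$.

If $Y\ge\kappa/4$, the middle expression in (7) is at most $1+\log(4/\kappa)$. The last expression in (7) has $L^2$ norm at most $\sqrt2/\kappa$. By Cauchy–Schwarz, the event $Y<\kappa/4$ contributes at most $4$ to the expectation. ∎

**Lemma 6 (Action-level reverse KL).** *We have $N\,\mathbb E\,\mathrm{KL}(q_N\|p)\le(1+o(1))\rho T$.*

*Proof.* For each arm,
$$n_i\log\frac{n_i}{Np_i}-m_i\log\frac{m_i}{Np_i}\le1+\log\frac{kn_i}N-y_i.$$
By Jensen's inequality and $y_i\ge-\beta$, the right sides sum to at most $k(1+\beta)$. Thus (5) gives
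$$N\,\mathrm{KL}(q_N\|p)\le kc+M+k(1+\beta)+T(-\lambda)_+.$$
The first term equals $\rho T$. The others have mean $o(\rho T)$, by (1) and Lemmas 4 and 5. ∎

**Lemma 7 (Policy-level reverse KL).** *Let $v_j$ be the conditional law of the $j$-th pull of Sweep, given its past. Then*
$$\sum_{j\le T}\mathbb E\,\mathrm{KL}(v_j\|p)\le(1+o(1))\rho T.$$

*Proof.* Take $N=T$, and let $a_j$ be the $j$-th arm pulled. The law $v_j$ is uniform on the $K_j$ arms that remain in the current sweep or in the initial pass. So the sum in question equals $\mathbb E\sum_j\log(1/(K_jp_{a_j}))$. By Jensen's inequality,
$$\sum_j\log\frac1{K_jp_{a_j}}-T\,\mathrm{KL}(q_T\|p)=\sum_j\log\frac T{K_jn_{a_j}}\le T\log\sum_j\frac1{K_jn_{a_j}}.$$

Within one sweep, $\sum_j1/K_j\le1+\log T$. An index changes only when its arm is pulled. Hence an arm in the $m$-th sweep at a given level took part in all earlier sweeps at that level, and its final count is at least $m$. If $J$ distinct levels are used, it follows that
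$$\sum_j\frac1{K_jn_{a_j}}\le(J+1)(1+\log T)^2.$$

Distinct levels differ by at least one, and the first shifted level is at most $\max_iW_{i,1}+c+\log T$. By Lemma 5,
$$\mathbb EJ\le\beta\sqrt{2\log k}+c+\log T+O(\Lambda).$$
The expected difference above is therefore $O(T\Lambda)=o(\rho T)$. Lemma 6 completes the proof. ∎

**Lemma 8 (Coverage).** *We have*
$$\mathbb E\,\mathrm{KL}(p\|\hat p_N)\le\frac{1+o(1)}{e\kappa}+3\rho_N.$$
*Moreover, if $\mathbb P(\mathcal E)\to0$, then $\mathbb E[\mathrm{KL}(p\|\hat p_N)\mathbf 1_{\mathcal E}]=o(1/\kappa+\rho_N)$.*

*Proof.* Let $Z=(\lambda-\rho_N)_++1+2\log\beta$. By Lemma 5, $\mathbb EZ=o(\rho_N)$. If $i\notin B$, then $n_i'<\beta^2$, and (6) gives
$$y_i\le\log(Np_i)\le U_i+\rho_N+Z.\tag{8}$$
Lemma 3 now yields
$$\mathrm{KL}(p\|\hat p_N)\le\Gamma+\sum_ip_iU_i+\rho_N+Z.$$
The second claim follows by applying Cauchy–Schwarz to the sum.

The event $\{Z>\rho_N\}$ has vanishing probability, so it contributes $o(1/\kappa+\rho_N)$. On its complement, (8) shows that $i\notin B$ implies $U_i\ge y_i-2\rho_N$. By Lemma 2,
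$$(y_i)_+\,\mathbb P(U_i\ge y_i-2\rho_N)\le2\rho_N+\sup_{x\ge0}xe^{-\kappa x}=2\rho_N+\frac1{e\kappa}.$$
The first claim follows from Lemma 3. ∎

We now prove the theorem. Recall that $1/(e\kappa)=s^2/(2e\rho)$ and $\log(1/w)=O(\Lambda)$.

**Action level.** Let $N=T-\lceil wT\rceil$, so that $\rho_N=(1+o(1))\rho$. The reverse bound follows from (2) and Lemma 6, since the final rounds contribute at most $\lceil wT\rceil/w=O(T)$ to (2).

Every arm is pulled in the initial pass, so the final empirical distribution satisfies $q_{T,i}\ge w\hat p_{N,i}$. Hence $\mathrm{KL}(p\|q_T)\le\log(1/w)+\mathrm{KL}(p\|\hat p_N)$, and Lemma 8 gives the forward bound.

**Policy level.** Let $N(t)$ be the number of Sweep pulls before round $t>k$. Then $N(t)-k$ is binomial with parameters $t-1-k$ and $1-w$, and is independent of the Sweep process. Given the history and the earlier coin flips, the action has law
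$$\pi'_t=w\,\hat p_{N(t)}+(1-w)\,v_{N(t)+1}.$$
The law $\hat\pi_t$ is a conditional expectation of $\pi_t'$. By convexity, it suffices to bound both expected divergences for $\pi_t'$.

For the reverse divergence,
$$\mathrm{KL}(\pi_t'\|p)\le1+(1-w)\,\mathrm{KL}(v_{N(t)+1}\|p).$$
In expectation, the factor $1-w$ can be replaced by the indicator that round $t$ is a Sweep pull. Each $v_j$ then appears at most once. Including the initial pass, Lemma 7 gives $R^{\mathcal P}\le1+(1+o(1))\rho$.

For the forward divergence,
$$\mathrm{KL}(p\|\pi_t')\le\log(1/w)+\mathrm{KL}(p\|\hat p_{N(t)}).$$
The last term is always at most $h+1$. Its contribution from rounds $k<t\le2k$ to the time average is $O(\beta/\tau)=o(\rho)$.

For $t>2k$, Hoeffding's inequality gives $N(t)-k\ge(t-1-k)/2$, except with probability $e^{-k/8}$. Lemma 8 then yields
$$\mathbb E\,\mathrm{KL}(p\|\hat p_{N(t)})\le\frac{1+o(1)}{e\kappa}+\frac{6kc}{t-1-k}.$$
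The time average of the last term is $O(\rho\log\tau)=O(\rho\log\beta)$. ∎

## E PROOF OF THEOREM 3

Throughout, $\delta$ is fixed. Condition (C) holds for the budget $\delta^2s/2$, so Appendix D applies to Sweep($c_0$). Eventually, stages 1 and 4 both have more than $k$ rounds.

The error $\hat\Phi-\Phi$ is exactly the shifted level $\lambda$ of stage 1, for which $\rho_{N_1}=(1+o(1))\delta s/2$. Lemma 5 gives
$$\mathbb E(\Phi-\hat\Phi)_+=o(s),\qquad\mathbb P(|\hat\Phi-\Phi|>\delta s)\to0.\tag{9}$$

In what follows, $n_i$, $W_{i,n}$ and $M(\cdot)$ refer to stage 2. Sums run over the arms pulled in that stage. For an interrupted test, $n_i$ is the number of pulls actually made, and we update $Q_{i+1}$ with this value.

Put $m_i=n_i-1<\beta^2$. The test of arm $i$ had not stopped after $m_i$ pulls, so
$$m_i(\ell_i+\hat\Phi-\Phi-y_i)\le W_{i,m_i}+c_i.\tag{10}$$
This also holds when $m_i=0$.

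**Reverse regret.** The queue satisfies
$$Q_{i+1}^2\le Q_i^2+2Q_i(m_i-\tau')+\beta^4.$$
Summing gives $\sum_iQ_i(\tau'-m_i)\le k\beta^4/2$. Since $c_i\le\tau'(\rho+\ell_i)$,
$$\sum_i(c_i-\ell_im_i)\le\rho T+\gamma k\beta^4/2=\rho T+o(sT).\tag{11}$$

Stage 2 has $N_2\ge k$ pulls, with at most $\beta^2+1$ pulls per arm. Its contribution to (2) is
$$\sum_in_i\log\frac{kn_i}{N_2}-\sum_in_iy_i\le T\log(\beta^2+1)+k\beta-\sum_im_iy_i.$$
By (10),
$$-\sum_im_iy_i\le M([k])+\sum_i(c_i-\ell_im_i)+T(\Phi-\hat\Phi)_+.$$
So (9), (11) and Lemma 4 bound the expected contribution of stage 2 by $\rho T+o(sT)$.

Stages 1 and 4 each contribute at most $(1+o(1))\delta^2sT/2$, by Lemma 6. For stage 4 we condition on its length. Stage 3 contributes at most $T$. This proves the reverse bound.

**The queue stays small.** Let $H=\{i:y_i\le\delta s\}$. Since $\sum_{i=1}^ke^{y_i}=k$, at most $ke^{-\delta s}$ arms lie outside $H$. Define
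$$\Delta=\beta^2+k\beta^2e^{-\delta s}+\frac{2M(H)}s,\qquad\mathcal G=\{|\hat\Phi-\Phi|\le\delta s,\ \Delta\le\delta^2T\}.$$
By (1) and Lemma 4, $\mathbb E\Delta=o(T)$. Together with (9), this gives $\mathbb P(\mathcal G)\to1$.

Assume that $\mathcal G$ holds. Suppose that $i\in H$ and $\ell_i\ge s/2+2\delta s$. Then (10) and $c_i\le\tau's/2$ imply
$$m_i-\tau'\le2W_{i,m_i}/s.$$
Consider a maximal run of consecutive indices on which $\gamma Q_i\ge s/2+2\delta s$. The queue enters this run with an overshoot of at most $\beta^2$. Up to any point of the run, arms outside $H$ add at most $k\beta^2e^{-\delta s}$ in total, and arms in $H$ add at most $2M(H)/s$. Consequently, every queue value satisfies
$$\gamma Q_i\le s/2+2\delta s+\gamma\Delta\le s/2+3\delta s.\tag{12}$$

In particular, $Q_i\le\delta T$. Since $Q_{i+1}\ge Q_i+m_i-\tau'$, stage 2 uses at most
$$k+k\tau'+\delta T=(1-3\delta)T+k$$
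pulls. Eventually this is below the interruption threshold. Hence on $\mathcal G$, every arm completes its test.

**Forward regret.** Stage 3 and the initial pass ensure that
$$\mathrm{KL}(p\|q_T)\le\log(2/w)+\min\{\mathrm{KL}(p\|\hat p^{(1)}),\ \mathrm{KL}(p\|\hat p^{(2)})\}.$$
On $\mathcal G^c$ we use $\hat p^{(1)}$, which contributes $o(s)$ by the second part of Lemma 8. On $\mathcal G$ we use $\hat p^{(2)}$. By Lemma 3, it remains to bound $(y_i)_+\,\mathbb P(\mathcal G,\ i\notin B)$ uniformly in $i$.

Condition on the history before the test of arm $i$. By (12), we need only consider histories with $|\hat\Phi-\Phi|\le\delta s$ and $\ell_i\le s/2+3\delta s$. Put
$$\theta=\frac\rho s,\qquad x=\frac{\ell_i}s,\qquad v=\min\Big\{\theta+x,\frac12\Big\},\qquad\kappa_i=\frac{2c_i}{\beta^2}=\frac{2(1-4\delta)v}s.$$
If the test ends with $i\notin B$, then for some $n$,
$$-\frac{W_{i,n}+c_i}{n}\ge y_i-\ell_i-\delta s.$$
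The observations of this test are fresh, so Lemma 2 applies conditionally, with $c_i$ in place of $c$. The conditional contribution of arm $i$ is therefore at most
$$(y_i)_+\,e^{-\kappa_i(y_i-\ell_i-\delta s)}\le\frac{e^{\kappa_i(\ell_i+\delta s)}}{e\kappa_i}\le\frac{s\,e^{\delta}}{2e(1-4\delta)}\cdot\frac{e^{2vx}}v.$$

There are two cases.

- If $v<1/2$, then $x=v-\theta$. The function $e^{2v(v-\theta)}/v$ has logarithmic derivative $4v-2\theta-1/v$, which is negative on $[\theta,1/2]$. Hence $e^{2vx}/v\le1/\theta$.
- If $v=1/2$, then $x\le1/2+3\delta$, and $e^{2vx}/v\le2e^{1/2+3\delta}$.

In both cases the contribution is at most
$$\frac{e^{4\delta}}{1-4\delta}\max\Big\{\frac{s^2}{2e\rho},\ \frac s{\sqrt e}\Big\}.$$
Averaging over $i$ with weights $p_i$ completes the proof. ∎
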